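\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tC}{\widetilde{C}}

\title{The quantum complexity of stochastic optimal stopping:\\ a full quadratic speedup at every smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares Monte Carlo (LSM) solves an optimal stopping problem with $T$ dates from simulated paths. For continuation values of smoothness $n$ in dimension $d$, the quantum LSM of Doriguello, Luongo, Bao, Rebentrost and Santha reaches accuracy $\epsilon$ in time $\tO((5^T/\epsilon)^{1+4d/n})$. We determine the optimal exponent in their model. For every fixed $T\ge2$, the quantum complexity is $\widetilde\Theta(\epsilon^{-1-d/(2n)})$, while classical algorithms need $\widetilde\Omega(\epsilon^{-2-d/n})$ paths. The quadratic speedup therefore extends to the curse of dimensionality. Our algorithm evaluates a regression at single states without ever computing the whole regression function, and it needs no assumption on the marginals or on any singular value. If the transition laws are also uniformly continuous in total variation, the same exponent is attained with polynomial dependence on $T$.
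\end{abstract}

\section{Introduction}

An optimal stopping problem asks when to interrupt a random process, using only what has been observed so far, in order to collect the largest expected reward. The holder of an American or Bermudan option faces such a problem. So does a statistician who must decide when to end a sequential experiment. When the process is given by a simulator, the standard method is least squares Monte Carlo (LSM)~\cite{LS,TVR}. It moves backwards in time and, at each date, regresses future rewards on a set of basis functions of the current state.

The cost of LSM has two sources. One is sampling noise. The other is the number of basis functions, which must grow with the accuracy and the dimension. Doriguello, Luongo, Bao, Rebentrost and Santha~\cite{DLBRS} gave a quantum LSM that reduces the first cost quadratically. The second remains, so their overall speedup is quadratic only when the problem is so smooth that the basis is negligible. Their bound is also exponential in the number of dates, which they expected to be avoidable. In this work we show that both sources of cost admit a quadratic speedup at once, that nothing better is possible, and that a continuity condition on the process removes the exponential.

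\subsection{Problem statement and past results}

Let $(X_t)_{t=0}^T$ be a Markov chain on a finite set $E\subset[0,1]^d$ with $X_0=x_0$, and let $z_t:E\to[0,1]$ be payoff functions.

\begin{problem}[Optimal stopping problem]\label{prob}
Given $\epsilon,\delta\in(0,1/2]$, approximate $\U_0:=\sup_\tau\E[z_\tau(X_\tau)]$ to additive error $\epsilon$ with probability at least $1-\delta$. The supremum is over stopping times $\tau\le T$.
\end{problem}

As in~\cite{DLBRS}, the chain is accessed through an oracle that prepares a whole path from $x_0$. There is no way to start it at a chosen intermediate state. The continuation values are assumed to have smoothness $n$ (Definition~\ref{def:smooth}).

\subsubsection{Least squares Monte Carlo algorithms}

Accuracy $\epsilon$ calls for $m\approx\epsilon^{-d/n}$ basis functions. For fixed $T$ and integer $n$, classical LSM succeeds with $\tO(m/\epsilon^2)=\tO(\epsilon^{-2-d/n})$ paths~\cite[Corollary~5.5]{Egloff}; see also~\cite{Zanger}. The quantum algorithm of~\cite{DLBRS} runs in time $\tO((5^T/\epsilon)^{1+4d/n})$, times a factor $\sigma_{\min}^{-2}$ that depends on the conditioning of the regression. Its exponent exceeds $2+d/n$ as soon as $d>n/3$. Faster vector mean estimation~\cite{CHJ} can lower the power of $m$, but an algorithm that writes down $m$ coefficients spends time at least $m$. Such an algorithm cannot give a quadratic speedup when $d$ is large compared with $n$.

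\subsubsection{Algorithms that restart the process}

Other methods assume the stronger ability to restart the chain at any state. Miyamoto~\cite{Miyamoto} uses it to interpolate analytic continuation values. Sun, Wang and Blanchet~\cite{SWB}, building on~\cite{BHSW}, obtain quantum cost $\epsilon^{-1}\log^{O(T)}(1/\epsilon)$ without smoothness. The classical algorithm of Chen and Goldberg~\cite{CG} is polynomial in $T$ for each fixed $\epsilon$, with cost $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$.

\subsection{Our results}

We treat $d$ and $n$ as constants. Our first result settles the dependence on $\epsilon$.

\begin{theorem}[Informal version of Theorems~\ref{thm:fixed} and~\ref{thm:lower}]
For every $d$, every $n>0$ and every fixed $T\ge2$, the quantum complexity of Problem~\ref{prob} is $\widetilde\Theta(\epsilon^{-1-d/(2n)})$. Every classical algorithm needs $\widetilde\Omega(\epsilon^{-2-d/n})$ paths.
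\end{theorem}

The upper bound counts all operations, and the lower bounds count only oracle calls. For $d>2n$ the running time is smaller than the number $m$ of regression coefficients. The constant in the upper bound is exponential in $T$. Our second result removes this dependence.

\begin{theorem}[Informal version of Theorem~\ref{thm:horizon} and Lemma~\ref{lem:tv}]
Suppose in addition that the law of $X_{t+1}$ given $X_t=x$ is continuous in $x$ in total variation, with a fixed known modulus. Then Problem~\ref{prob} can be solved at cost $\tO(T^{3+d/n}\epsilon^{-1-d/(2n)})$. The exponent of $\epsilon$ remains optimal.
\end{theorem}

The extra condition holds whenever the chain makes the conditional expectation of \emph{every} bounded function Lipschitz. This is the usual reason for continuation values to be smooth. Both algorithms also execute a near-optimal stopping rule (Corollary~\ref{cor:rule}). If restarts are available, smoothness can be dropped and the cost becomes $\tO(T^3\epsilon^{-1-a})$ for any fixed $a>0$ (Theorem~\ref{thm:restart}).

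The proofs rest on three ideas.

First, we evaluate a \emph{local} regression only at the state where it is needed. Finding a path through the cell of that state costs about $\sqrt m$ by amplitude amplification. The future of this path is evaluated by a recursive call, which is made after the search and draws its own fresh paths. So the factors $\sqrt m$ of different dates add instead of multiplying. Weighting the search by statistical leverage removes all assumptions on the marginals.

Second, we store a coarse regression whose size does not depend on $\epsilon$. It captures the transition operator up to a small constant in operator norm. The remainder can then be computed from a \emph{less} accurate estimate at the next date. Hence the recursion ends after $O(\log(T/\epsilon))$ levels, however large $T$ is.

Third, for the lower bounds, we continue the acceptance probability of an algorithm analytically in one transition probability and compare two priors with equal moments.

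Several ingredients have precedents. Nested multilevel estimation comes from~\cite{Heinrich,Giles} and, in the quantum setting, from~\cite{BHSW,SWB}. The pattern of estimating a quantity attached to one of $m$ cells inside an outer average appears in quantum algorithms for statistical distance~\cite{BHH,Montanaro}. Preconditioning by repeatedly halving a ridge parameter is borrowed from spectral sparsification~\cite{KLMMS}. Splitting an operator into a stored coarse part and a small remainder is the two-grid idea for integral equations~\cite{Atkinson}; recursions of limited depth also occur in reinforced regression~\cite{Bayer}. Our hard instances, and in essence our classical lower bound, follow Lepski, Nemirovski and Spokoiny~\cite{LNS}. Kayal, Magniez, Sen and Szab\'o~\cite{KMSS} derive quantum query lower bounds from moment matching, and~\cite{AGK} studies query algorithms of limited coherent depth.

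\section{Preliminaries}

Logarithms are in base two. We write $|y|$ for the Euclidean norm, $|y|_G^2=y^\top Gy$, and $\|M\|$ for the operator norm. Let $\rho_t$ be the law of $X_t$ and $\|\cdot\|_t$ the norm of $L^2(\rho_t)$. The notation $\tO$ hides fixed powers of logarithms of the parameters. Implied constants may depend on $d$, $n$ and the smoothness bound $L$ below, but not on $T$ or $|E|$. We set
\[
a:=\frac{d}{2n},
\]
except in Proposition~\ref{prop:reg} and Section~\ref{sec:restart}, where $a>0$ is a free parameter.

\subsection{Stochastic optimal stopping problems}

Let $P_tg(x)=\E[g(X_{t+1})\mid X_t=x]$, so that $\|P_tg\|_t\le\|g\|_{t+1}$. Dynamic programming gives $\U_0=V_0(x_0)$, where
\[
V_T=z_T,\qquad C_t=P_tV_{t+1},\qquad V_t=\max\{z_t,C_t\}.
\]
The functions $C_t$ are the continuation values. We use the map $\Phi_t(x,y)=\min\{1,\max\{z_t(x),y\}\}$. It is $1$-Lipschitz in $y$, takes values in $[0,1]$, and satisfies $V_t(x)=\Phi_t(x,C_t(x))$.

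\begin{definition}[Smooth instance]\label{def:smooth}
Let $n>0$, $L\ge1$ and $k=\lceil n\rceil-1$. An instance is $(n,L)$-smooth if each $C_t$ agrees on the support of $\rho_t$ with a function on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are H\"older with exponent $n-k$ and constant $L$.
\end{definition}

This covers both the $C^n$ and the Lipschitz cases of~\cite{DLBRS}.

\subsection{Local least squares regression}

Fix a date $t$. A \emph{local architecture} consists of a partition of $E$ into $m$ cells, a feature map $\phi:E\to\mathbb R^p$ with $|\phi(x)|\le1$, and a ridge parameter $\lambda\in(0,1]$. Cells may be empty. For a cell $c$, put $\phi_c=\phi\mathbf 1_c$ and
\[
G_c=\E[\phi_c(X_t)\phi_c(X_t)^\top]+\lambda I,\qquad
\beta_c(f)=G_c^{-1}\E[\phi_c(X_t)f(X_t)],\qquad
Sf=\sum_c\beta_c(f)\cdot\phi_c .
\]
The coefficients $\beta_c(f)$ attain the minimum in
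\[
\Delta(f)^2:=\min_{(y_c)}\Big\{\Big\|f-\sum_c y_c\cdot\phi_c\Big\|_t^2+\lambda\sum_c|y_c|^2\Big\}=\langle f,(I-S)f\rangle .
\]
The operator $S$ is self-adjoint on $L^2(\rho_t)$ with $0\preceq S\preceq I$. Thus $\Delta$ is a seminorm, and
\begin{equation}\label{eq:ridge}
\|f-Sf\|_t\le\Delta(f)\le\|f\|_t,\qquad \lambda\sum_c|\beta_c(f)|^2\le\Delta(f)^2 .
\end{equation}

\begin{lemma}[Architecture of resolution $u$]\label{lem:arch}
Consider an $(n,L)$-smooth instance, a partition of $E$ into $r\ge1$ blocks, and $u\in(0,1]$. There is an explicit local architecture, with $p$ depending only on $d$ and $n$, such that
\[
\sqrt m=O(\sqrt r\,u^{-a}),\qquad \lambda^{-1/2}=O(\sqrt r\,u^{-1-a}),\qquad \Delta(C_t)\le u .
\]
Moreover, $\Delta(f)\le u$ for every $f:E\to[-1,1]$ that is constant on blocks.
\end{lemma}

\begin{proof}
Cut $[0,1]^d$ into equal cubes of side $\Theta(u^{1/n})$, small enough that the Taylor polynomial of degree $\lceil n\rceil-1$ at the centre approximates $C_t$ within $u/2$. The cells are the intersections of cubes with blocks. Let $\phi(x)$ list the $p$ monomials of degree less than $n$ in $x-x_c$, divided by $\sqrt p$, where $x_c$ is the centre of the cube containing $x$. The Taylor coefficients in each cell form a vector of norm at most $pL$. With $\lambda=u^2/(4mp^2L^2)$ we get $\Delta(C_t)^2\le u^2/2$. A function as in the last claim is represented exactly by coefficient vectors of norm at most $\sqrt p$, so $\Delta(f)^2\le\lambda mp\le u^2$.
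\end{proof}

\section{Quantum algorithm}

\subsection{Computational model}

\paragraph{Input access and cost.}
We may apply, with controls, a \emph{path oracle} $U$ and its inverse, where
\[
U|\mathbf 0\rangle=\sum_{x\in E^T}\sqrt{\Pr[(X_1,\dots,X_T)=x]}\;|x\rangle|\psi_x\rangle
\]
and the $|\psi_x\rangle$ are arbitrary unit vectors. We may also evaluate the payoffs in superposition. Following~\cite{DLBRS}, we neglect rounding errors and charge one unit for an arithmetic operation or a controlled rotation. An operation on $p\times p$ matrices costs $O(1)$. We charge one unit for each oracle call. To obtain time in the sense of~\cite{DLBRS}, multiply our cost by the time of one oracle call. No quantum random access memory is used.

\paragraph{Procedures and ladders.}
A \emph{procedure} is a quantum algorithm with a classical input, a random classical output, and a worst-case bound on its cost. By deferring measurements, it can be run in superposition and inverted. Each call uses fresh registers. For a procedure $\A$ with inputs in $E$ and real outputs, write
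\[
\bar\A(x)=\E[\A(x)],\qquad \|\A-F\|_t^2=\E\,|\A(X_t)-F(X_t)|^2 .
\]
By Jensen's inequality, $\|\bar\A-F\|_t\le\|\A-F\|_t$.

\begin{definition}[Ladder]
A ladder of height $l$ and rate $A\ge1$ for $F:E\to[0,1]$ at date $t$ is a sequence of procedures $\A_0\equiv0,\A_1,\dots,\A_l$ with outputs in $[0,1]$, such that $\|\A_i-F\|_t\le2^{-i}$ and $\A_i$ costs at most $A\,2^{i(1+a)}$.
\end{definition}

\paragraph{Quantum algorithms for Monte Carlo and search.}
We use two known results.

\begin{theorem}[{\cite[Theorem~1.1 and Remark~1.2]{KO}}]\label{thm:KO}
Let $Y$ be the real output of a procedure of cost $Q\ge1$. Given $N\ge2$ and $\gamma\in(0,1/2]$, one can estimate $\E Y$ within $\sqrt{\operatorname{Var}Y}/N$, with failure probability at most $\gamma$, at cost $O(QN\log N\log(1/\gamma))$. No bound on the variance needs to be known.
\end{theorem}

\begin{fact}[\cite{BBHT,BHMT}]\label{fact:search}
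Suppose a procedure of cost $Q\ge1$ produces a marked outcome with probability $q$. Given $W\ge1$ and $\gamma\in(0,1/2]$, there is a procedure of cost $O(QW\log(1/\gamma))$ that either fails or returns an outcome distributed as the original one conditioned on being marked. It fails with probability at most $\gamma$ if $q\ge1/(2W^2)$. For every $q$, it succeeds with probability $O(qW^2\log(1/\gamma))$.
\end{fact}

This procedure makes $O(\log(1/\gamma))$ runs of amplitude amplification, alternating between no iterations and a uniformly random number $k<\lceil W\rceil$ of them. The last claim holds because $k$ iterations succeed with probability at most $(2k+1)^2q$.

We need Theorem~\ref{thm:KO} in mean square, still without a known bound on $Y$. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:mse}
Let $Y$ be the real output of a procedure of cost $Q\ge1$, and let $N\ge2$. There is a procedure of cost $O(QN\log^2N)$ whose output $\widehat\mu$ satisfies $\E|\widehat\mu-\E Y|^2\le\E[Y^2]/N^2$.
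\end{lemma}

\subsection{Quantum circuits for weighted means}

In this subsection and the next, fix $t$ and write $X=X_t$ and $X'=X_{t+1}$. In the following lemma the search cost $W$ and the evaluation cost $Q$ are added, and the error scales with the size of $D$ on the support of the weight.

\begin{lemma}\label{lem:weighted}
Let $w:E\to\mathbb R$ be computable at cost $O(1)$, vanish outside a set $B$, and satisfy $\|w\|_t^2\le2$. Let $D\in[-1,1]$ be the output on input $X'$ of a procedure of cost $Q\ge1$. For $W\ge1$ and $N\ge2$, one can estimate $\mu=\E[w(X)D]$ with root mean square error at most $\sigma/N$, where
\[
\sigma=\E[D^2\mathbf 1_B(X)]^{1/2}+1/W,
\]
at cost $O\big(QN\log^2N+NW\log^3(NW)\big)$.
\end{lemma}

\begin{proof}
Put
\[
\pi(x)=\tfrac12\min\{1,w(x)^2/W^2\}+\tfrac1{2W^2}\in(0,1],\qquad Z=W^2\,\E\pi(X)\in[\tfrac12,\tfrac32].
\]
Draw a path and mark it with probability $\pi(X)$. By Fact~\ref{fact:search}, at cost $O(W\log N)$ we obtain a marked path, except with some probability $\gamma\le1/N$. Then compute $D$ once from this path and output $Y=w(X)D/(W^2\pi(X))$. On failure output $Y=0$.

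We have $\E Y=(1-\gamma)\mu/Z$. Since $w^2/(W^2\pi)\le2(\mathbf 1_B+w^2/W^2)$,
\[
\E Y^2\le\frac1Z\,\E\Big[\frac{w(X)^2D^2}{W^2\pi(X)}\Big]\le4\Big(\E[D^2\mathbf 1_B(X)]+\frac2{W^2}\Big)\le8\sigma^2 .
\]
Lemma~\ref{lem:mse} gives an estimate $\widehat Y$ of $\E Y$ with root mean square error $O(\sigma/N)$.

The variable $W^2\pi(X)$ has mean $Z$ and second moment at most $3W^2/2$. Lemma~\ref{lem:mse} with parameter $NW$ therefore gives an estimate $\widehat Z$ with root mean square error $O(1/N)$. Clip it to $[\frac12,\frac32]$. Now
\[
\widehat Z\widehat Y-\mu=\widehat Z(\widehat Y-\E Y)+(\widehat Z-Z)\E Y-\gamma\mu .
\]
As $|\E Y|\le\sqrt8\,\sigma$ and $|\mu|\le\sqrt2\,\sigma$, the root mean square error is $O(\sigma/N)$. Replace $N$ by a constant multiple.
\end{proof}

\subsection{Quantum regression at a single state}

\begin{proposition}\label{prop:reg}
Fix $a>0$ and a local architecture at date $t$ whose cells and features are computable at cost $O(1)$. Let $\A_0,\dots,\A_l$ be a ladder of rate $A$ at date $t+1$, and put $f=P_t\bar\A_l$. Suppose we are given $0<s\le2^{-l}$ and $\Lambda\ge s$ with $\lambda\sum_c|\beta_c(f)|^2\le\Lambda^2$. Then there is a procedure $\cR$ with $\|\cR-Sf\|_t\le s$ and cost at most
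\begin{equation}\label{eq:cost}
\kappa A\,\frac{2^{la}}{s}\log^2\frac{2^{1-l}}{s}\;+\;\tO\Big(\frac{\sqrt m}{s}+\frac{\Lambda}{s\sqrt\lambda}\Big).
\end{equation}
The constant $\kappa$ depends only on $p$ and $a$. The first term is absent if $l=0$.
\end{proposition}

\begin{proof}
On input $x$, the procedure estimates $\beta_c=\beta_c(f)$ for the one cell $c$ that contains $x$. Write $G(\nu)=\E[\phi_c(X)\phi_c(X)^\top]+\nu I$, so that $G_c=G(\lambda)$.

Suppose $H\succeq\frac12G(\nu)$ is a known symmetric matrix, and put $w=H^{-1/2}\phi_c$. Then $\E[ww^\top]\preceq2I$, so every entry of $w\phi_c^\top$ has second moment at most $2$. Applying Theorem~\ref{thm:KO} to each entry gives, with high probability, a matrix $\widehat M$ with
\begin{equation}\label{eq:M}
\|\widehat M-M\|\le\zeta\sqrt\nu,\qquad M:=H^{-1/2}G(\nu)=\E[w\phi_c^\top]+\nu H^{-1/2},
\end{equation}
at cost $\tO(1/(\zeta\sqrt\nu))$. We use~\eqref{eq:M} $O(1+\log(1/\lambda))$ times and make the total failure probability at most $\lambda s^2/8$. Call the run \emph{good} if no use fails. If a required inverse or square root does not exist, the procedure outputs $0$.

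\emph{Step 1: a preconditioner.} We maintain
\begin{equation}\label{eq:pre}
\tfrac12G(\nu)\preceq H\preceq\tfrac32G(\nu)
\end{equation}
while halving $\nu$ down to $\lambda$. Start with $\nu=2^{\lceil\log(1/\lambda)\rceil}\lambda\ge1$ and $H=\nu I$, which satisfy~\eqref{eq:pre}.

Suppose~\eqref{eq:pre} holds for $2\nu$. Then $\frac12G(\nu)\preceq H\preceq3G(\nu)$ and $H\succeq\nu I$. Use~\eqref{eq:M} with $\zeta=1/6$, and let $H'$ be the symmetric part of $H^{1/2}\widehat M$. The matrix $H^{-1/2}(H'-G(\nu))H^{-1/2}$ is the symmetric part of $(\widehat M-M)H^{-1/2}$, so its norm is at most $1/6$. Hence $\pm(H'-G(\nu))\preceq\frac16H\preceq\frac12G(\nu)$, and $H'$ satisfies~\eqref{eq:pre} for $\nu$.

\emph{Step 2: the linear system.} With the final $H$, use~\eqref{eq:M} once more, with $\nu=\lambda$ and $\zeta=s/(8\Lambda)\le1/8$. For every vector $y$ we have $|My|^2\ge\frac23|y|_{G_c}^2$ and $\sqrt\lambda\,|y|\le|y|_{G_c}$. Therefore $|\widehat My|\ge\frac12|y|_{G_c}$. Put
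\[
b_c=M\beta_c=\E[w(X)\A_l(X')].
\]
Given an estimate $\widehat b_c$, set $\widehat\beta_c=\widehat M^{-1}\widehat b_c$. Since $\widehat M(\widehat\beta_c-\beta_c)=\widehat b_c-b_c+(M-\widehat M)\beta_c$, a good run satisfies
\begin{equation}\label{eq:beta}
|\widehat\beta_c-\beta_c|_{G_c}\le2|\widehat b_c-b_c|+2\zeta\sqrt\lambda\,|\beta_c| .
\end{equation}

\emph{Step 3: the right-hand side.} Let $D_i=\A_i(X')-\A_{i-1}(X')$. Then $\E[D_i^2]^{1/2}\le3\cdot2^{-i}$ and $b_c=\sum_{i=1}^l\E[w(X)D_i]$. Estimate each coordinate of the $i$th term by Lemma~\ref{lem:weighted}, with $B=c$ and
\begin{equation}\label{eq:N}
W_i=2^i\sqrt m,\qquad N_i=64\sqrt p\,(l-i+1)^2\,2^{-i}/s .
\end{equation}
Let $\sigma_{c,i}=\E[D_i^2\mathbf 1_c(X)]^{1/2}+1/W_i$. Conditioned on any good outcome of Steps~1 and~2, the root mean square error of $\widehat b_c$ is at most $\xi_c:=\sqrt p\sum_i\sigma_{c,i}/N_i$. The cells partition $E$, so $(\sum_c\sigma_{c,i}^2)^{1/2}\le4\cdot2^{-i}$. Consequently
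\begin{equation}\label{eq:xi}
\Big(\sum_c\xi_c^2\Big)^{1/2}\le\frac{s}{16}\sum_{k\ge1}\frac1{k^2}\le\frac s8 .
\end{equation}

\emph{Error.} The procedure outputs $\widehat\beta_c\cdot\phi(x)$, clipped to $[-\lambda^{-1/2},\lambda^{-1/2}]$. This interval contains $Sf(x)$ by~\eqref{eq:ridge}, since $0\le f\le1$. Runs that are not good thus contribute at most $(4/\lambda)(\lambda s^2/8)=s^2/2$ to the mean square error. The law of $\widehat\beta_c$ depends on $x$ only through $c$. By~\eqref{eq:beta} and~\eqref{eq:xi}, good runs contribute at most
\[
\sum_c\E\big[|\widehat\beta_c-\beta_c|_{G_c}^2\mathbf 1\{\text{good}\}\big]\le(s/4+2\zeta\Lambda)^2=s^2/4 .
\]

\emph{Cost.} Steps~1 and~2 cost $\tO(\Lambda/(s\sqrt\lambda))$. In Step~3, the terms involving $N_iW_i$ sum to $\tO(\sqrt m/s)$. For the calls to the ladder, put $k=l-i$ and note that $\log N_i=O((k+1)\log(2^{1-l}/s))$. These calls cost
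\[
O\Big(\sum_{i=1}^lA\,2^{i(1+a)}N_i\log^2N_i\Big)
=O\Big(A\,\frac{2^{la}}s\log^2\frac{2^{1-l}}s\sum_{k\ge0}(k+1)^42^{-ka}\Big).
\]
The series converges, and the implied constant depends only on $p$.
\end{proof}

\subsection{Quantum algorithm for a fixed horizon}

\begin{theorem}\label{thm:fixed}
There is a constant $K=K(d,n)$ such that Problem~\ref{prob} can be solved on every $(n,L)$-smooth instance at cost $\tO(K^T\epsilon^{-1-d/(2n)})$.
\end{theorem}

\begin{proof}
Let $J=\lceil\log(2/\epsilon)\rceil$. By backward induction we build a ladder $(\A_{t,j})_j$ for $V_t$, of height $J+2t$ and some rate $A_t$. At date $T$, take $\A_{T,j}=z_T$ for $j\ge1$.

For $t<T$ and $j\ge1$, set $l=j+2$ and $s=2^{-l}$. Take the architecture of resolution $s$ from Lemma~\ref{lem:arch}, with $r=1$. The function $f=P_t\bar\A_{t+1,l}$ satisfies $\|f-C_t\|_t\le s$, hence $\Delta(f)\le2s$. By~\eqref{eq:ridge}, Proposition~\ref{prop:reg} applies with $\Lambda=2s$. It gives a procedure $\cR$ with
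\[
\|\cR-C_t\|_t\le\|\cR-Sf\|_t+\|S(f-C_t)\|_t+\|SC_t-C_t\|_t\le3s\le2^{-j}.
\]
Set $\A_{t,j}(x)=\Phi_t(x,\cR(x))$.

By~\eqref{eq:cost} and Lemma~\ref{lem:arch}, we may take $A_t=\kappa4^{1+a}A_{t+1}+O((J+T)^{O(1)})$. Thus $A_0=\tO(K^T)$. By Chebyshev's inequality, $\A_{0,J}(x_0)$ is within $\epsilon$ of $\U_0$ with probability at least $3/4$. Output the median of $O(\log(1/\delta))$ runs.
\end{proof}

\section{Polynomial dependence on the horizon}

The factor $K^T$ arises because each date asks the next one for a slightly more accurate answer. We now arrange for each date to ask for a less accurate one.

\begin{definition}[Coarse architecture]\label{def:coarse}
A coarse architecture of size $r$ and quality $\eta$ consists, for each $0<t<T$, of a known partition of $E$ into at most $r$ blocks, with block indices computable at cost $O(1)$, such that
\[
\|(I-\Pi_t)P_tg\|_t\le\eta\,\|g\|_{t+1}\qquad\text{for all }g .
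\]
Here $\Pi_t$ is the orthogonal projection in $L^2(\rho_t)$ onto functions that are constant on blocks. At $t=0$ we use a single block.
\end{definition}

\begin{theorem}\label{thm:horizon}
There is a constant $\eta_0=\eta_0(d,n)>0$ with the following property. On every $(n,L)$-smooth instance with a coarse architecture of size $r$ and quality $\eta_0$, Algorithm~\ref{alg} solves Problem~\ref{prob} at cost
\[
\tO\big(r^2\,T^{3+d/n}\,\epsilon^{-1-d/(2n)}\big).
\]
\end{theorem}

Let $\kappa$ be the constant of Proposition~\ref{prop:reg} for the architectures of Lemma~\ref{lem:arch}. Choose an integer $g\ge1$ with
\begin{equation}\label{eq:g}
8\kappa\,2^{-ag}(g+4)^2\le\tfrac12,
\end{equation}
and put $\eta_0=2^{-g}/8$.

\begin{algorithm}[t]
\caption{Quantum LSM with a coarse regression and a local correction}\label{alg}
\begin{algorithmic}[1]
\State Choose $J$ so that $\epsilon_0:=2^{-J}$ lies in $(\epsilon/(4T),\epsilon/(2T)]$.
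\State Set $\A_{t,0}\equiv0$ for all $t$, and $\A_{T,j}=z_T$ for $1\le j\le J$.
\For{$t=T-1$ down to $0$}
  \State Write $f_l=P_t\bar\A_{t+1,l}$ for $0\le l\le J$.
  \State Compute and store functions $\alpha_{t,l}$, constant on blocks, with $\|\alpha_{t,l}-\Pi_tf_l\|_t\le\epsilon_0/8$.\label{line:store}
  \For{$j=1$ to $J$, if $t>0$,}
    \State Set $s=2^{-j}/8$ and $l=\max\{0,j-g\}$. Set $u=s$ if $s\ge\epsilon$, and $u=\epsilon_0/8$ otherwise.
    \State Let $\cR$ be given by Proposition~\ref{prop:reg} for $f_l$, with resolution $u$ and $\Lambda=2^{-l}+\epsilon+s$.
    \State Define $\widehat C_{t,j}=\alpha_{t,J}-\alpha_{t,l}+\cR$ and $\A_{t,j}(x)=\Phi_t(x,\widehat C_{t,j}(x))$.
  \EndFor
\EndFor
\State Output $\Phi_0(x_0,\alpha_{0,J}(x_0))$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
We show by backward induction that, as long as line~\ref{line:store} has succeeded at dates $t,\dots,T-1$, there is a function $\tV_t:E\to[0,1]$ with two properties:
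\begin{enumerate}
\item[(i)] $\|\tV_t-V_t\|_t\le2(T-t)\epsilon_0\le\epsilon$;
\item[(ii)] $(\A_{t,j})_{j\le J}$ is a ladder for $\tV_t$, with a rate $A=\tO(rT^{1+a})$ that does not depend on $t$.
\end{enumerate}
The function $\tV_t$ depends on the stored data, which we regard as fixed. At date $T$ take $\tV_T=z_T$. Assume (i) and (ii) at date $t+1$, and drop the index $t$ from $P_t$, $\Pi_t$, $\alpha_{t,l}$ and $\|\cdot\|_t$.

\emph{The stored functions.} Apply Proposition~\ref{prop:reg} to $f_l$ with the blocks as cells, $p=1$, $\phi\equiv1$, $s=\Lambda=\epsilon_0/32$ and $\lambda=s^2/r$. Its hypothesis holds because every $\beta_c(f_l)$ lies in $[0,1]$. For this architecture $Sf_l=S\Pi f_l$, so
\[
\|Sf_l-\Pi f_l\|\le\Delta(\Pi f_l)\le\sqrt{\lambda r}=s .
\]
The procedure uses only the block of its input. For each block, store the median of $O(\log(rJT/\delta))$ runs. Except with probability $\delta/T$, every median is within twice the root mean square error of its block. Then $\|\alpha_l-\Pi f_l\|\le3s\le\epsilon_0/8$ for all $l$. This step costs $\tO(rA\epsilon_0^{-1-a})$.

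\emph{Proof of (i).} Let $t>0$. Let $S_*$ be the regression operator of resolution $\epsilon_0/8$ from Lemma~\ref{lem:arch}, built from the blocks. Define
\[
\tC_t=\alpha_J+(S_*-\Pi)P\tV_{t+1},\qquad \tV_t(x)=\Phi_t(x,\tC_t(x)),\qquad v_l=\bar\A_{t+1,l}-\tV_{t+1}.
\]
By (ii) at date $t+1$, we have $|v_l|\le1$ and $\|v_l\|_{t+1}\le2^{-l}$. Now
\[
\tC_t-C_t=(\alpha_J-\Pi f_J)+\Pi Pv_J+S_*P(\tV_{t+1}-V_{t+1})+(S_*C_t-C_t).
\]
The operators $\Pi$, $P$ and $S_*$ are contractions. Hence
\begin{equation}\label{eq:linear}
\|\tV_t-V_t\|\le\|\tC_t-C_t\|\le\|\tV_{t+1}-V_{t+1}\|_{t+1}+2\epsilon_0 ,
\end{equation}
which proves (i).

\emph{Proof of (ii): error.} Fix $j$, take $s,l,u$ as in the algorithm, and let $S$ have resolution $u$. Note that $\epsilon_0/8\le u\le s\le2^{-l}$. Also $\Delta(f_l)\le\|f_l-C_t\|+\Delta(C_t)\le\Lambda$, so Proposition~\ref{prop:reg} applies. We have the identity
\begin{equation}\label{eq:decomp}
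\widehat C_{t,j}-\tC_t=(\Pi f_l-\alpha_l)+(\cR-Sf_l)+(S-\Pi)Pv_l+(S-S_*)P\tV_{t+1}.
\end{equation}
The first two terms have norm at most $s$ each. The third equals
\[
S(I-\Pi)Pv_l-(I-S)\Pi Pv_l .
\]
By Definition~\ref{def:coarse} and the last claim of Lemma~\ref{lem:arch}, its norm is at most $\eta_02^{-l}+u\le2s$.

The fourth term vanishes if $s<\epsilon$, because then $S=S_*$. If $s\ge\epsilon$, use $\|S-S_*\|\le1$ to bound its norm by
\[
\|SC_t-C_t\|+\|C_t-S_*C_t\|+\|\tV_{t+1}-V_{t+1}\|_{t+1}\le3s .
\]
Altogether $\|\A_{t,j}-\tV_t\|\le\|\widehat C_{t,j}-\tC_t\|\le7s\le2^{-j}$.

\emph{Proof of (ii): cost.} If $l>0$, then $l=j-g$ and $2^{1-l}/s=2^{g+4}$. By~\eqref{eq:g}, the first term of~\eqref{eq:cost} is at most $\frac12A\,2^{j(1+a)}$.

For the second term, note that $\Lambda/s=O(1+\epsilon/s)$. If $s\ge\epsilon$, this term is $\tO(\sqrt r\,s^{-1-a})$. If $s<\epsilon$, it is
\[
\tO\Big(\sqrt r\,\frac\epsilon s\Big(\frac T\epsilon\Big)^{1+a}\Big)\le\tO\big(\sqrt r\,T^{1+a}s^{-1-a}\big).
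\]
Reading the stored functions in superposition costs $O(r)$. None of these further costs depends on $A$. So for a suitable $A=\tO(rT^{1+a})$ they total at most $\frac12A\,2^{j(1+a)}$, which proves (ii).

\emph{Conclusion.} At date $0$ the projection $\Pi$ is the identity. Thus
\[
|\alpha_{0,J}(x_0)-C_0(x_0)|\le\epsilon_0/8+\epsilon_0+2(T-1)\epsilon_0\le\epsilon .
\]
The total failure probability is at most $\delta$. Procedures are run only within line~\ref{line:store}, so the total cost is $\tO(TrA\epsilon_0^{-1-a})=\tO(r^2T^{3+2a}\epsilon^{-1-a})$.
\end{proof}

The bound $L$ enters only through the second term of~\eqref{eq:cost}. The cost is therefore polynomial in $L$, and $\eta_0$ does not depend on it.

\begin{corollary}[Stopping rule]\label{cor:rule}
Under the assumptions of Theorem~\ref{thm:fixed} or Theorem~\ref{thm:horizon}, one can execute along an observed path a randomized stopping time $\widehat\tau$ with $\E[z_{\widehat\tau}(X_{\widehat\tau})]\ge\U_0-\epsilon$. The cost is that of the theorem times a polynomial in $T$. In the second case, the guarantee holds with probability $1-\delta$ over the stored data.
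\end{corollary}

\begin{proof}
Run with accuracy $\epsilon/(2T)$, both proofs give procedures $\widehat C_t$ with $\|\widehat C_t-C_t\|_t\le\epsilon/T$. Stop at the first $t<T$ with $z_t(X_t)\ge\widehat C_t(X_t)$, and otherwise at $T$. Telescoping the dynamic programming equation gives
\[
\U_0-\E[z_{\widehat\tau}(X_{\widehat\tau})]=\sum_{t<T}\E\big[\mathbf 1\{\widehat\tau=t\}(V_t-z_t)(X_t)+\mathbf 1\{\widehat\tau>t\}(V_t-C_t)(X_t)\big].
\]
The integrand at date $t$ is at most $|\widehat C_t(X_t)-C_t(X_t)|$.
\end{proof}

\subsection{Chains that are continuous in total variation}

\begin{lemma}\label{lem:tv}
Suppose that any two states in the same block have transition laws within total variation distance $\eta^2/2$. Then the partition has quality $\eta$.
\end{lemma}

\begin{proof}
For $x,x'$ in the same block and any function $v$, the Cauchy--Schwarz inequality gives
\[
|P_tv(x)-P_tv(x')|^2\le\eta^2\big(P_t(v^2)(x)+P_t(v^2)(x')\big).
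\]
Let $X,\widetilde X$ have law $\rho_t$, lie in the same block, and be independent given that block. Then $\|(I-\Pi_t)P_tv\|_t^2=\frac12\E|P_tv(X)-P_tv(\widetilde X)|^2\le\eta^2\|v\|_{t+1}^2$.
\end{proof}

Given any known modulus of continuity in total variation, a fixed grid is therefore a coarse architecture of quality $\eta_0$. Its size depends on neither $\epsilon$ nor $T$. For example, suppose $P_t$ maps every function with values in $[0,1]$ to an $L$-Lipschitz function. Taking indicator functions shows that the transition laws are $L$-Lipschitz in total variation, so $r=O(L^d)$ suffices.

\subsection{Chains that can be restarted}\label{sec:restart}

Suppose now that we can prepare, at unit cost and in superposition over $x$, a sample of $X_{t+1}$ given $X_t=x$. Here $E$ may be any finite set. We also allow $\Pi_t$ in Definition~\ref{def:coarse} to project onto the span of $r$ known orthonormal functions in $L^2(\rho_t)$, each computable at cost $O(1)$.

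\begin{theorem}\label{thm:restart}
For every $a\in(0,1]$ there is $\eta_1(a)>0$ such that, given restarts and a coarse architecture of size $r$ and quality $\eta_1(a)$, Problem~\ref{prob} can be solved at cost $\tO(r^{5/2}T^3\epsilon^{-1-a})$. No smoothness is needed, and the implied constant depends only on $a$.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{thm:horizon} with $S=S_*=I$. On input $x$, let $\cR$ estimate each $\E[D_i\mid X_t=x]$ by Lemma~\ref{lem:mse}, with the $N_i$ of~\eqref{eq:N} for $p=1$, and add the results. Minkowski's inequality gives $\|\cR-f_l\|_t\le\sum_i3\cdot2^{-i}/N_i\le s$. The cost is the first term of~\eqref{eq:cost}, with $\kappa$ depending only on $a$. Choose $g$ by~\eqref{eq:g} and set $\eta_1=2^{-g}/8$. The bounds on~\eqref{eq:linear} and~\eqref{eq:decomp} remain valid, and now $A=O(r)$.

It remains to compute the stored functions. One path now costs $O(T)$. For a partition, proceed as before. For orthonormal functions, estimate each coefficient of $f_l$ by Step~3 of Proposition~\ref{prop:reg}, with a single cell, with $w$ the basis function, and with $s=\epsilon_0/(2\sqrt r)$. By~\eqref{eq:xi}, medians bring every coefficient within $s/4$, so the error in norm is at most $\epsilon_0/8$. In both cases one date costs $\tO(r^{3/2}(A\epsilon_0^{-a}+T)/\epsilon_0)$. Summing over the dates gives the claim.
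\end{proof}

As an example, let each of $d$ factors be a sum of independent $\pm1$-valued Markov chains, each uniform at date $1$ and with correlation $\varrho\in[0,1)$ between consecutive dates. This is a lattice version of a mean-reverting Gaussian model. Products of Krawtchouk polynomials form an orthonormal eigenbasis of $P_t$, with eigenvalue $\varrho^q$ in total degree $q$. Polynomials of degree less than $q$ thus give quality $\varrho^q$ and size at most $(d+1)^q$. For fixed $\varrho$ and $a$, arbitrary payoffs in $[0,1]$ can be priced at cost $\tO(d^{O(1)}T^3\epsilon^{-1-a})$.

\section{Lower bounds}

We return to the path oracle. An algorithm has \emph{depth} $D$ if it runs an adaptively chosen sequence of quantum circuits, each acting on fresh qubits, making at most $D$ oracle calls, and ending in a measurement. A classical algorithm that reads sample paths has depth $1$. Every quantum algorithm that makes $N$ calls has depth $N$.

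\begin{theorem}\label{thm:lower}
Fix $d$, $n>0$, $\eta>0$ and $T\ge2$. Suppose an algorithm of depth $D$ makes at most $N$ calls to the path oracle and solves Problem~\ref{prob}, with $\delta=1/3$, on all $(n,1)$-smooth instances for which a single block has quality $\eta$. Then, as $\epsilon\to0$,
\[
ND=\Omega\Big(\frac{\epsilon^{-2-d/n}}{\log^{1+d/n}(1/\epsilon)}\Big).
\]
In particular, quantum algorithms need $\widetilde\Omega(\epsilon^{-1-d/(2n)})$ calls and classical algorithms need $\widetilde\Omega(\epsilon^{-2-d/n})$ paths. This holds even for oracles without garbage.
\end{theorem}

We use the following consequence of Bernstein's theorem on the polynomial approximation of $|y|$.

\begin{lemma}[{\cite{LNS},~\cite[Lemma~1]{CL}}]\label{lem:moments}
There is $c_0\in(0,1)$ such that, for every $k\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $1,\dots,k$ and with $\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge c_0/k$.
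\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $T=2$, since we can append dates at which the chain sits at a fixed state and the payoff is zero. Put
\[
k=\lceil(1+d/n)\ln(1/\epsilon)\rceil,\qquad \xi=16k\epsilon/c_0,\qquad R=\lfloor(c_1/\xi)^{1/n}\rfloor,\qquad m=R^d,
\]
where $c_1\in(0,1]$ is a small constant depending on $d$ and $n$. Then $me^{-k}\le\epsilon$.

\emph{The instances.} Let $X_1$ be uniform on the centres $x_1,\dots,x_m$ of the cubes of side $1/R$. For $\theta\in[-\xi,\xi]^m$, let $X_2$ take one of two fixed values $y_0,y_1$, with
\[
\Pr[X_2=y_1\mid X_1=x_j]=\sin^2(\pi/4+\theta_j)=\tfrac12(1+\sin2\theta_j).
\]
Take $z_0=0$, $z_1=\frac12$ and $z_2=\mathbf 1_{\{y_1\}}$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$. Then $C_1$ extends to
\[
\tfrac12+\tfrac12\sum_j\sin(2\theta_j)\,\chi(R(x-x_j)).
\]
Since $\xi R^n\le c_1$, the instance is $(n,1)$-smooth when $c_1$ is small. Any two transition laws at date $1$ are within total variation distance $2\xi$. By Lemma~\ref{lem:tv}, a single block has quality $\eta$ for small $\epsilon$. The value is
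\[
\U_0=\frac12+\frac1{2m}\sum_j(\sin2\theta_j)^+=\frac12+\frac1m\sum_j\theta_j^++O(\xi^3).
\]

Under prior $b\in\{0,1\}$, let the $\theta_j/\xi$ be independent with law $\nu_b$. The first moments agree, so the two expectations of $\theta_j^+$ differ by at least $\xi c_0/(2k)=8\epsilon$. Both $\xi/\sqrt m$ and $\xi^3$ are $o(\epsilon)$. Comparing the algorithm's output with a threshold therefore identifies $b$ with probability at least $2/3-o(1)$. If $F(\theta)$ is the probability of answering $1$, then
\begin{equation}\label{eq:adv}
\E_1F-\E_0F\ge1/4 .
\end{equation}

\emph{The oracle.} Encode paths by nonzero strings, and set
\[
\psi(\theta)=\frac1{\sqrt m}\sum_j|x_j\rangle\big(\cos(\tfrac\pi4+\theta_j)|y_0\rangle+\sin(\tfrac\pi4+\theta_j)|y_1\rangle\big),\qquad
U(\theta)=I-(|\mathbf 0\rangle-\psi)(|\mathbf 0\rangle-\psi)^\top .
\]
For real $\theta$, this is a reflection that maps $|\mathbf 0\rangle$ to $\psi(\theta)$. So it is a valid path oracle and its own inverse.

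Fix all coordinates but one, and let that one be a complex number $\omega$ with $h:=|\operatorname{Im}\omega|\le1$. The matrix $U(\omega)$ is entire in $\omega$. We have $|\psi(\omega)-\psi(\operatorname{Re}\omega)|\le(e^h-1)/\sqrt m\le2h/\sqrt m$, and hence
\[
\|U(\omega)-U(\operatorname{Re}\omega)\|\le10h/\sqrt m .
\]

\emph{Analytic continuation.} Consider one circuit with $D'\le D$ calls. Let $\Psi(\omega)$ be its final vector when every call is replaced by $U(\omega)$. With $\varsigma=10D'h/\sqrt m$, expanding the product gives $|\Psi(\omega)-\Psi(\operatorname{Re}\omega)|\le e^{\varsigma}-1$.

Let $(E_o)$ be the final measurement. The probability of outcome $o$ extends to the entire function $p_o(\omega)=\langle\Psi(\bar\omega)|E_o|\Psi(\omega)\rangle$. These functions sum to $1$ for real $\omega$, so $\langle\Psi(\bar\omega)|\Psi(\omega)\rangle=1$ for all $\omega$. By Cauchy--Schwarz,
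\begin{align*}
\sum_o|p_o(\omega)|&\le\tfrac12\big(|\Psi(\omega)|^2+|\Psi(\bar\omega)|^2\big)
=1+\tfrac12|\Psi(\omega)-\Psi(\bar\omega)|^2\\
&\le1+2(e^\varsigma-1)^2\le e^{6\varsigma^2}\le\exp(600DD'h^2/m).
\end{align*}
The numbers $D'$ sum to at most $N$ along every execution. Induction on the tree of outcomes shows that $F$ extends to an entire function of $\omega$ with
\[
|F(\omega)|\le\exp(600NDh^2/m)\qquad\text{for }h\le1 .
\]

\emph{Matching moments.} For small $\epsilon$ we have $e\xi\le1$. On the disc $|\omega|\le e\xi$, the function $F$ is then bounded by $B=\exp(600e^2ND\xi^2/m)$. By Cauchy's estimates, it differs on $[-\xi,\xi]$ from its Taylor polynomial of degree $k$ by at most $Be^{-k}$. Changing the law of one coordinate from the first prior to the second thus changes $\E F$ by at most $2Be^{-k}$.

Change the $m$ coordinates one at a time. With~\eqref{eq:adv}, this gives $1/4\le2mBe^{-k}\le2\epsilon B$. Therefore $ND=\Omega(m\xi^{-2}\log(1/\epsilon))$. Substituting $m=\Theta(\xi^{-d/n})$ and $\xi=\Theta(\epsilon\log(1/\epsilon))$ finishes the proof.
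\end{proof}

\section{Conclusions}

With access to whole paths, the optimal quantum exponent for smooth optimal stopping is $1+d/(2n)$, half the classical one. Attaining it in high dimension requires giving up the explicit regression function. A stored regression of constant size still has a role: it limits the depth of the recursion and makes the cost polynomial in the horizon. The proofs of Theorems~\ref{thm:fixed}, \ref{thm:horizon} and~\ref{thm:restart} use only that $\Phi_t$ is $1$-Lipschitz with values in $[0,1]$. They apply equally to other scalar recursions of this form, such as zero-sum stopping games.

Several limitations remain. The upper and lower bounds differ by logarithmic factors, and we have not optimized the power of $T$. The constants in Theorems~\ref{thm:fixed} and~\ref{thm:horizon} grow at least exponentially with $d$. The lower bounds concern black-box access to paths, and do not apply to a model whose transition law is known explicitly. Finally, we do not know whether smooth continuation values alone, without a coarse architecture, allow the optimal exponent together with polynomial dependence on $T$.

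\appendix
\section{Proof of Lemma~\ref{lem:mse}}\label{app}

Mean-square versions of Theorem~\ref{thm:KO} are known when a bound on the variance or the second moment is given~\cite{SZ,SWB}. We have no such bound, because the second moment varies from cell to cell. Instead we accept an estimate only if a sample of comparable size can be found.

\begin{proof}
Let $\mu=\E Y$ and $\sigma^2=\E Y^2$. Apply Theorem~\ref{thm:KO} with $\gamma=N^{-5}$ to obtain an estimate $y$. Then use Fact~\ref{fact:search}, with $W=N$ and $\gamma=N^{-2}$, to search for an outcome with $|Y|\ge|y|/2$. Output $\widehat\mu=y$ if the search succeeds, and $\widehat\mu=0$ otherwise. The cost is $O(QN\log^2N)$.

For fixed $y$, let $q=\Pr[|Y|\ge|y|/2]$. Markov's inequality gives $y^2q\le4\sigma^2$. By the last claim of Fact~\ref{fact:search},
\[
\E[\widehat\mu^2\mid y]=O(\sigma^2N^2\log N)\qquad\text{for every }y .
\]
The event $|y-\mu|>\sigma/N$ has probability at most $N^{-5}$. It therefore contributes $O(\sigma^2/N^2)$ to the mean square error.

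Now suppose $|y-\mu|\le\sigma/N$. If $|\mu|\le4\sigma/N$, both possible outputs are within $4\sigma/N$ of $\mu$. Otherwise $|y|/2\le\frac58|\mu|\le\frac58\E|Y|$, and the Paley--Zygmund inequality gives
\[
q\ge\frac9{64}\cdot\frac{\mu^2}{\sigma^2}\ge\frac1{N^2}.
\]
The search then fails with probability at most $N^{-2}$, and in that case the squared error is $\mu^2\le\sigma^2$.

In all, $\E|\widehat\mu-\mu|^2=O(\sigma^2/N^2)$. Replacing $N$ by a constant multiple completes the proof.
\end{proof}

\end{document}
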